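# THE SMALLEST NORMINGS FOR WEIGHTED SUP NORMS OF KERNEL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Let $f_n$ be a kernel estimator of a density $f$ on $\mathbf R^d$, and let $D_n=nh_n^d\|(f_n-Ef_n)/f^\beta\|_\infty$, $0<\beta\le1$. The kernel is nonnegative, bounded, compactly supported, of VC type and bounded away from zero near the origin, and $n^{-1+\eta}\le h_n^d\le n^{-\eta}$ for some $\eta>0$. We determine how small $D_n$ can be when $f$ ranges over all continuous, strictly positive densities. For $\beta<1$, the best order in probability is
$$\sqrt{nh_n^d\log n}+\big(n(\log\log n)^{d-1}/\log n\big)^\beta,$$
and a density with doubly exponential decay attains it. For normings $d_n$ with $d_n/n^\beta$ nondecreasing, a series test decides whether $D_n/d_n$ can be a.s. bounded. Smaller orders occur along subsequences, and we find the optimal lower bound valid for all large $n$. When $h_n^d=n^{-\alpha}$, its exponent is $\max\{(1-\alpha)/2,\ \beta(1-\alpha/d),\ \beta^2\}$.

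**1. Introduction.** Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$ and density $f$ on $\mathbf R^d$, and let

$$f_n(t)=\frac{S_n(t)}{nh_n^d},\qquad S_n(t)=\sum_{i=1}^nK\Big(\frac{X_i-t}{h_n}\Big).\tag{1.1}$$

Stute (1984) found the exact a.s. size of $(f_n-Ef_n)/\sqrt f$ on compact boxes where $f$ is positive. Giné and Guillou (2002) found that of $f_n-Ef_n$ on the whole space. Giné, Koltchinskii and Zinn (2004), cited below as GKZ, combined unbounded weights with the whole space. Their main example is

$$D_n=nh_n^d\Big\|\frac{f_n-Ef_n}{f^\beta}\Big\|_\infty=\sup_{t\in\mathbf R^d}\frac{|S_n(t)-ES_n(t)|}{f^\beta(t)}.\tag{1.2}$$

Under regularity conditions on $f$ and $h_n$, they proved that $D_n/d_n$ is stochastically bounded exactly when $n\Pr\{f^{-\beta}(X)>d_n\}$ is bounded, and they gave an integral test for a.s. boundedness. Here $d_n$ is either the classical norming, of order
$$\lambda_n=\sqrt{nh_n^d\log n},$$
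with $\beta<1/2$, or a larger regularly varying norming satisfying $d_n\ge Cn^\beta$.

Giné, Koltchinskii and Sakhanenko (2004) obtained limit distributions for weighted sup norms, and Dony and Einmahl (2006) obtained bounds uniform in the bandwidth. Both papers impose regularity on $f$. The relative deviation bounds of Portier (2026) hold for every density on the line, but they contain an additive term of order $\log n/(nh_n)$, which becomes unbounded after division by $f^\beta$.

We ask how far the results of GKZ could be improved by any choice of density: which normings are possible for at least one continuous, strictly positive $f$? The closest statements we know are their Corollary 2.3 and Remarks 3.2 and 3.3, all for regular densities. These assert, respectively, that $\lambda_n$ is impossible for $\beta=1/2$, that $d_n\ge Cn^\beta$ is necessary, and that $\beta>1$ is impossible.

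For large $x$ put

$$R(x)=\begin{cases}\log\log x,&\beta<1,\\ \log x,&\beta=1,\end{cases}\qquad \ell(x)=\begin{cases}(\log\log x)^{d-1}/\log x,&\beta<1,\\ (\log x)^{d-1},&\beta=1.\end{cases}\tag{1.3}$$

Under conditions (K) and (H) below, we give three answers.

First, the smallest norming in probability is $\lambda_n+b_n$, where $b_n=(n\ell(n))^\beta$. No density has $D_n=o_P(\lambda_n+b_n)$, and one density has $D_n=O_P(\lambda_n+b_n)$ (Theorem 2.1). This density satisfies the hypotheses of GKZ, so their Remark 3.2 needs a logarithmic correction.

Second, suppose that $d_n/n^\beta$ is nondecreasing. Then $D_n=O(d_n)$ a.s. for some density if and only if $\lambda_n=O(d_n)$ and $\sum\ell(n)d_n^{-1/\beta}<\infty$ (Theorem 2.6).

Third, an irregular density can do better along a subsequence, even by a power of $n$. Theorem 3.1 gives the optimal lower bound valid for all large $n$. For $h_n^d=n^{-\alpha}$ it has the order of

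$$\lambda_n+\big(nh_nR(n)^{d-1}\big)^\beta+\big(nR(n)^{d-1}\big)^{\beta^2},\tag{1.4}$$

unless $d=1$ and $\beta=1-\alpha\ge1/2$, when its order is $n^{\beta^2}\log n/\log\log n$. For these bandwidths, Stute's weight $f^{-1/2}$ admits the classical norming on the whole space, for some density and along some subsequence, if and only if $d=1$ and $\alpha<1/2$.

The lower bounds rest on the fact that finiteness of $D_n$ for a single $n$ restricts the decay of $f$. Within a certain fixed distance, $f$ cannot fall from an average level $u$ to a level much below $u^{1/\beta}$. This produces both the iterated logarithm and the exponent $\beta^2$. To rule out cancellation between $S_n$ and $ES_n$ we use the antichain argument of Erdős (1945), and Poissonization as in Deheuvels and Mason (1992). The upper bounds follow GKZ in separating a central region, treated by Talagrand's inequality, from a region without observations.

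*Assumptions and notation.* We write $|x|=\max_i|x_i|$, and $\mathcal D$ for the set of continuous, strictly positive densities on $\mathbf R^d$. Unless stated otherwise, $0<\beta\le1$. The following conditions are in force throughout.

(K) $K$ is measurable and $k_0I(|x|\le\tau)\le K(x)\le\kappa I(|x|\le1/2)$ for some $k_0,\tau,\kappa>0$. The class $\mathcal K=\{K((\cdot-t)/h):t\in\mathbf R^d,h>0\}$ satisfies $N(\mathcal K,L_2(\nu),\kappa\varepsilon)\le(A_0/\varepsilon)^{v_0}$ for some $A_0,v_0$, all $0<\varepsilon<1$ and all probability measures $\nu$.

(H) $0<h_n\le1$, and $n^{-1+\eta}\le h_n^d\le n^{-\eta}$ for some $\eta\in(0,1/2]$ and all large $n$.

The entropy condition is used only for upper bounds. Every kernel of GKZ that is bounded away from zero near the origin satisfies (K), and their bandwidths satisfy (H) for large $n$. The class $\mathcal K$ is image admissible Suslin, so, as in GKZ, measurability of suprema causes no difficulty.

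Constants $c,C$ may depend on $d,\beta,\eta,K$ and $f$, but not on $n$ or on the parameters $u,M,\varepsilon$ below. We often write $h$ for $h_n$. The notation $Y_n=O_P(d_n)$ means $\lim_{M\to\infty}\limsup_n\Pr\{Y_n>Md_n\}=0$. Cubes have sides parallel to the axes, and $\bar f(Q)$ is the average of $f$ over $Q$.

Finally, set

$$\phi_n(\mu)=\frac{\log n}{\log\big(1+\sqrt{(\log n)/\mu}\big)},\qquad G_n(v)=v^{-\beta}\phi_n(nh_n^dv).\tag{1.5}$$

The function $\phi_n$ joins the Gaussian and Poisson orders for the maximal deviation of many counts with mean $\mu$. Similar expressions occur in Blanchard and Voráček (2023).

LEMMA 1.1. *For large $n$ the following hold.*

(a) *$\phi_n$ is increasing and $\phi_n(\mu)/\sqrt\mu$ is decreasing. Hence $A^{-\beta}G_n(v)\le G_n(Av)\le A^{1/2-\beta}G_n(v)$ for $A\ge1$.*

(b) *$\phi_n(\mu)\ge\sqrt{\mu\log n}$, and $\phi_n(\mu)\le2\sqrt{\mu\log n}$ if $\mu\ge\log n$. In particular $G_n(1)\asymp\lambda_n$. For fixed $p>0$, $\phi_n(n^{-p})\to2/p$.*

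(c) *The maximum of $G_n$ over a compact interval is attained at an endpoint.*

(d) *If $\beta<1/2$, then $G_n(v)\le C(\lambda_n+v^{-\beta})$ for $0<v\le1$.*

PROOF. Parts (a) and (b) follow from the definition, since $z/\log(1+z)$ is increasing and tends to $1$ as $z\to0$. The derivative of $\log\log(1+z)$ with respect to $\log z$ is $z/((1+z)\log(1+z))$, which decreases. So $\log G_n$ is convex in $\log v$, proving (c).

For (d), let $v_1=(nh^d)^{-1/(2\beta)}$. Then $nh^dv_1\le n^{-c}$, so $G_n(v)\le Cv^{-\beta}$ for $v\le v_1$. In particular $G_n(v_1)\le C\lambda_n$, and (c) applies on $[v_1,1]$. $\square$

**2. The smallest normings.** The extremal density is

$$f_*(x)=\gamma e^{-V(|x|)},\qquad V(r)=\begin{cases}e^r,&\beta<1,\\ r,&\beta=1,\end{cases}\tag{2.1}$$

where $\gamma$ is the normalizing constant.

THEOREM 2.1. *For every $f\in\mathcal D$ there are $c,C>0$ such that $\liminf_nD_n/\lambda_n\ge c$ a.s. and*

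$$\liminf_{n\to\infty}\Pr\{D_n<\varepsilon b_n\}\le C\varepsilon^{1/(2\beta)},\qquad\varepsilon>0.\tag{2.2}$$

*For $f=f_*$ we have $D_n=O_P(\lambda_n+b_n)$.*

Thus, if $d_n/b_n$ is eventually monotone, then $D_n=O_P(d_n)$ for some $f\in\mathcal D$ if and only if $\lambda_n+b_n=O(d_n)$.

The proof uses four lemmas. Call $f\in\mathcal D$ *admissible* if $D_n<\infty$ for some $n$ and some values of $X_1,\dots,X_n$. For other densities all our lower bounds are trivial.

LEMMA 2.2. *Let $f$ be admissible.*

(a) *We have $f\ge g$, where $g(t)=\exp(-e^{C(1+|t|)})$ if $\beta<1$ and $g(t)=e^{-C(1+|t|)}$ if $\beta=1$.*

(b) *For all small $u$ and all $0<\rho\le1$, the grid of cubes of side $\rho$ contains at least $c(R(1/u)/\rho)^{d-1}$ disjoint pairs of adjacent cubes $Q',Q$ with $\bar f(Q')>u\ge\bar f(Q)$.*

(c) *There is $\delta\in(0,1]$ such that, for all small $u$, there are at least $cR(1/u)^{d-1}$ disjoint cubes $Q$ of side $\delta$ with*
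$$\bar f(Q)\le u,\qquad\inf_Qf\ge cu^{1/\beta}.$$

PROOF. Fix $n$ and a sample for which $D_n<\infty$. The function $S_n$ vanishes outside a compact set, on which $f$ is bounded away from zero. Hence $ES_n/f^\beta$ is bounded. With $\delta=\tau h_n/2$, condition (K) gives
$$P\{x:|x-t|\le2\delta\}\le Cf^\beta(t),\qquad t\in\mathbf R^d.$$
Therefore, if $Q,Q'$ are cubes of side $\delta$ whose closures meet,

$$\inf_Qf\ge c\,\bar f(Q')^{1/\beta}.\tag{2.3}$$

Any $t$ can be joined to the origin by a chain of at most $C(1+|t|)$ such cubes $Q_j$. The numbers $s_j=\log^+(1/\inf_{Q_j}f)$ satisfy $s_{j+1}\le s_j/\beta+C$. Iteration proves (a).

By (a), $f>u$ on $\{|t|\le cR(1/u)\}$ for small $u$. At least $c(R(1/u)/\rho)^{d-1}$ rows of the grid parallel to the first axis contain a cube inside this set. Along each row the averages tend to zero, because $f$ is integrable. So each of these rows contains a pair as in (b). Part (c) follows from (b) with $\rho=\delta$ and (2.3). $\square$

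LEMMA 2.3. *Let $f\in\mathcal D$, and put*
$$T_u=\{f\le u\},\qquad A_{u,h}=\{x:|x-t|\le\tau h\text{ for some }t\in T_u\}.$$
*There is $u_0>0$ such that, for all $u<u_0$, $h\le1$, $m\ge1$ and measurable functions $\psi$,*
$$\Pr\Big\{\sup_{t\in T_u}\Big|\sum_{i=1}^mK\Big(\frac{X_i-t}h\Big)-\psi(t)\Big|<\frac{k_0}2\Big\}\le\big(1+mP(A_{u,h})\big)^{-1/2}.$$

PROOF. As $u\to0$, $T_u$ leaves every compact set. So, for small $u$ and all $h\le1$, we have $T_u\subset\{|t|>3\}$ and $p:=P(A_{u,h})\le P\{|x|\le1\}$. Choose $B\subset\{|x|\le1\}$ with $P(B)=p$. It is disjoint from $A_{u,h}$, and observations in $B$ contribute nothing on $T_u$.

Generate the sample as follows. Select each index independently with probability $2p$. For a selected index $i$, draw $Y_i$ from $P(\cdot\mid A_{u,h})$ and $Y_i'$ from $P(\cdot\mid B)$, and let a fair coin decide which is $X_i$. Draw the other observations from $P$ conditioned on the complement of $A_{u,h}\cup B$.

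Condition on everything except the coins. Let $N$ be the number of selected indices, and let $I$ be the set of those with $X_i=Y_i$. If $I\subsetneq I'$, then passing from $I$ to $I'$ increases the sum by at least $k_0$ at some point of $T_u$. Hence the sets $I$ for which the event occurs form an antichain. By the theorem of Sperner (1928), an antichain has at most $\binom N{\lfloor N/2\rfloor}\le2^N(N+1)^{-1/2}$ members. Finally,
$$E\frac1{N+1}=\int_0^1(1-2ps)^m\,ds\le\frac{1-e^{-2mp}}{2mp}\le\frac1{1+mp},$$
and Jensen's inequality completes the proof. $\square$

LEMMA 2.4. *Let $f\in\mathcal D$. Consider finitely many cubes of side at least $2h_n$, with disjoint interiors, whose union $U$ satisfies $P(U)\le1/2$. Let $I_j$ be the concentric cubes of side $\tau h_n$, and let $v_j=\bar f(I_j)$. Then, for large $n$,*
$$\Pr\Big\{D_n<c\min_jG_n(v_j)\Big\}\le C\exp\Big(-c\sum_j\min(nh_n^dv_j,\,n^{-\eta/2})\Big).$$

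PROOF. Let $\Pi_\mu$ be a Poisson variable with mean $\mu$, and let $x=(\eta/12)\phi_n(\mu)$. We first show that, for large $n$, all $\mu>0$ and all intervals $J$ of length at most $x$,

$$\Pr\{\Pi_\mu\notin J\}\ge c\min(\mu,n^{-\eta/2}).\tag{2.4}$$

With $m=\lfloor\mu\rfloor$, we have $\Pr\{\Pi_\mu\le m\}\ge c$ and $\Pr\{\Pi_\mu=m\}\ge c/(1\vee\sqrt\mu)$. The interval $J$ misses $[0,m]$ or $(m+x,\infty)$, so it suffices to bound $\Pr\{\Pi_\mu>m+x\}$ from below. By Lemma 1.1(b), $x\ge\sqrt\mu$ for large $n$. If $x<1$, then $m=0$ and this probability is $1-e^{-\mu}\ge\mu/2$.

If $x\ge1$, there are at least $x$ integers $k\in(x,3x]$, and each satisfies
$$\Pr\{\Pi_\mu=m+k\}\ge\frac cx\,(1+3x/\mu)^{-3x}.$$
Put $z=\sqrt{(\log n)/\mu}$. Then $3x/\mu\le z^2/\log(1+z)\le z(1+z)$, and so
$$(1+3x/\mu)^{3x}\le(1+z)^{6x}=n^{\eta/2}.$$
Summing over $k$ proves (2.4).

Choose $t_j\in I_j$ with $f(t_j)\le v_j$. The support of $K((\cdot-t_j)/h)$ lies inside the $j$th large cube, and this function is at least $k_0$ on $I_j$. Put $\mu_j=nP(I_j)$ and $x_j=(\eta/12)\phi_n(\mu_j)$. If $|S_n(t_j)-ES_n(t_j)|\ge k_0x_j/2$, then $D_n\ge cG_n(v_j)$ by Lemma 1.1(a). We bound the probability that this happens for no $j$.

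Replace the sample by a Poisson process of intensity $nP$, keeping the centerings. For events determined by the points in $U$, this costs only a constant factor. Indeed, with $p=P(U)\le1/2$, Stirling's formula gives
$$\frac{\Pr\{\mathrm{Bin}(n,p)=k\}}{\Pr\{\Pi_{np}=k\}}=\frac{\Pr\{\Pi_{n(1-p)}=n-k\}}{\Pr\{\Pi_n=n\}}\le C.$$
The sums at the points $t_j$ are now independent. Represent the points in $I_j$ as the first $\Pi_{\mu_j}$ terms of an independent i.i.d. sequence. Given this sequence and the points outside $I_j$, each additional point increases the sum at $t_j$ by at least $k_0$. So the values of $\Pi_{\mu_j}$ giving a deviation below $k_0x_j/2$ lie in an interval of length at most $x_j$. Apply (2.4) and multiply over $j$. $\square$

For upper bounds, call the cubes of the grid of side $h_n$ *cells*. For a cell $Q$, let $Q^*$ be the closed concentric cube of side $2h_n$, and put
$$\mu_Q=nP(Q^*),\qquad Z_Q=\sup_{t\in Q}|S_n(t)-ES_n(t)|.$$

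LEMMA 2.5. (a) *For every cell, $EZ_Q^2\le C\mu_Q$.*

(b) *Let $f(x)=\gamma e^{-V(|x|)}$, where $V\ge0$ is continuous and nondecreasing. Suppose that $r\le2\log n$ and that $V$ is Lipschitz with constant $1/h_n$ on $[0,r+2h_n]$. Then, for large $n$, with probability at least $1-n^{-2}$,*
$$\sup_{|t|\le r}\frac{|S_n(t)-ES_n(t)|}{f^\beta(t)}\le C\big(\lambda_n+G_n(e^{-V(r)})\big).$$

PROOF. The functions $K((\cdot-t)/h)$, $t\in Q$, have envelope $F=\kappa I_{Q^*}$. Applying (K) to measures conditioned on $Q^*$ shows that their uniform entropy integral relative to $F$ is bounded by a constant. For such a class, Theorem 2.14.1 of van der Vaart and Wellner (1996) gives $EZ_Q^2\le Cn\,EF^2(X)$. This is (a).

Next we claim that

$$\Pr\{Z_Q>C\phi_n(\mu)\}\le n^{-3}\qquad\text{for all }\mu\ge\mu_Q.\tag{2.5}$$

The summands are bounded by $\kappa$ and have variance at most $\kappa^2\mu/n$. The inequality of Talagrand (1996) therefore gives
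$$\Pr\{Z_Q>C(EZ_Q+\sqrt{\mu y}+y)\}\le e^{-y},\qquad y\ge1.$$
Taking $y=3\log n$ proves (2.5) when $\mu\ge\log n$.

If $\mu<\log n$, use $Z_Q\le\kappa\max(N,\mu)$, where $N$ counts the observations in $Q^*$. Let $k=6\phi_n(\mu)$ and $z=\sqrt{(\log n)/\mu}>1$. Then $k/(e\mu)\ge2z\ge1+z$, so
$$\Pr\{N\ge k\}\le(e\mu/k)^k\le n^{-6}.$$
This proves (2.5).

By (H), at most $n$ cells meet $\{|t|\le r\}$. In each of them choose $t_Q$ with $|t_Q|\le r$, and let $v_Q=e^{-V(|t_Q|)}\in[e^{-V(r)},1]$. The Lipschitz condition gives $f\asymp v_Q$ on $Q^*$. By (2.5), with probability at least $1-n^{-2}$, the weighted deviation on each such cell is at most $CG_n(v_Q)$. Now use Lemma 1.1(b), (c). $\square$

PROOF OF THEOREM 2.1. Fix a cube of probability at most $1/2$. On it $f\asymp1$, and it contains at least $ch^{-d}\ge cn^\eta$ disjoint cubes of side $2h$. Lemma 2.4 gives

$$\Pr\{D_n<c\lambda_n\}\le C\exp(-cn^{\eta/2}),\tag{2.6}$$

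and the Borel–Cantelli lemma proves the first assertion.

To prove (2.2), let $f$ be admissible and $u$ small. On at least half of each cube in Lemma 2.2(c) we have $f\le2u$. Hence the set $\{cu^{1/\beta}\le f\le2u\}$ has volume at least $cR(1/u)^{d-1}$. Cover this range of values by intervals $(v/2,v]$ with $cu^{1/\beta}\le v\le2u$. We need at most $C\log(1/u)$ intervals if $\beta<1$, and at most $C$ if $\beta=1$. For one of them, $\{v/2<f\le v\}$ has volume at least $c\ell(1/u)$, and $\ell(1/u)\asymp\ell(1/v)$. Thus there are arbitrarily small $v$ with
$$\Pr\{f(X)\le v\}\ge cv\ell(1/v).$$
Fix $M\ge1$, and for such $v$ let $n=\lceil M/(v\ell(1/v))\rceil$. When $v$ is small enough, $v^{-\beta}\ge cM^{-\beta}b_n$. Since $T_v\subset A_{v,h}$, Lemma 2.3 yields
$$\Pr\{D_n<cM^{-\beta}b_n\}\le(1+cM)^{-1/2}$$
for infinitely many $n$. This proves (2.2).

Now let $f=f_*$. The substitution $s=V(|x|)$ gives, as $u\to0$,

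$$\Pr\{e^{-V(|X|)}\le u\}\asymp u\ell(1/u).\tag{2.7}$$

Let $n^{-2}\le u\le n^{-1+\eta/2}$, and define $r$ by $e^{-V(r)}=u$. On $[0,r+2h]$ we have $V'\le C\log n\le1/h$, so Lemma 2.5(b) applies. Moreover $G_n(u)\le Cu^{-\beta}$, because $nh^du\le n^{-\eta/2}$.

If $e^{-V(|X_i|)}>eu$ for all $i\le n$, then $\max_i|X_i|<r-h$, and $S_n(t)=0$ for $|t|>r$. For these $t$,
$$\frac{ES_n(t)}{f^\beta(t)}\le Cnh^de^{\beta V(|t|)-V(|t|-h)}\le Cnh^du^{1-\beta}\le Cu^{-\beta}.$$
For $\beta<1$, the middle inequality uses $V(|t|-h)\ge(1-h)V(|t|)$ and $h\log(1/u)\to0$. For $\beta=1$, the exponent equals $h$. Consequently, for large $n$ and outside an event of probability $n^{-2}$,

$$\min_{i\le n}e^{-V(|X_i|)}>eu\quad\Longrightarrow\quad D_n\le C(\lambda_n+u^{-\beta}).\tag{2.8}$$

Take $u=1/(Mn\ell(n))$. By (2.7), the condition on the left fails with probability at most $C/M$. Hence $D_n=O_P(\lambda_n+b_n)$. $\square$

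The same density is extremal for a.s. boundedness.

THEOREM 2.6. *Let $d_n>0$ with $d_n/n^\beta$ nondecreasing. If*

$$\lambda_n=O(d_n)\qquad\text{and}\qquad\sum_{n\ge16}\frac{\ell(n)}{d_n^{1/\beta}}<\infty,\tag{2.9}$$

*then $\limsup_nD_n/d_n<\infty$ a.s. for $f=f_*$. If (2.9) fails, then $\limsup_nD_n/d_n=\infty$ a.s. for every $f\in\mathcal D$.*

PROOF. Assume (2.9), let $f=f_*$, and put $u_n=\max(d_n^{-1/\beta},n^{-2})\le C/n$. By (2.7) and Borel–Cantelli, a.s. $e^{-V(|X_n|)}>eu_n$ for all large $n$. Since $u_n$ decreases to zero, the condition in (2.8) holds with $u=u_n$ for all large $n$. The exceptional probabilities $n^{-2}$ are summable, so $D_n=O(d_n)$ a.s.

If $\lambda_n/d_n$ is unbounded, the second assertion follows from Theorem 2.1. Suppose then that the series diverges and that $f$ is admissible. Fix $M\ge1$ and put
$$y_n=Md_n^{1/\beta},\qquad p_n=\Pr\{f(X)\le1/y_n\},\qquad\mathcal N(y)=\#\{n:y_n\le y\}.$$
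We show that $\sum p_n=\int f\,\mathcal N(1/f)\,dx$ is infinite.

Since $y_n/n$ is nondecreasing, $\mathcal N(y)/y$ is bounded, and
$$\mathcal N(y')/y'\le2\mathcal N(y)/y,\qquad y_1\le y\le y'.$$
Indeed, if $m=\mathcal N(y)<m'=\mathcal N(y')$, then $m'/y'\le m'/y_{m'}\le(m+1)/y_{m+1}\le2m/y$.

Let $g\le f$ be the function in Lemma 2.2(a). Then $f\mathcal N(1/f)\ge\frac12g\mathcal N(1/g)$ outside $\{f>1/y_1\}$. That set has finite volume, and $g\mathcal N(1/g)$ is bounded. So it suffices to prove that $\int g\mathcal N(1/g)\,dx=\infty$. The computation in (2.7) gives
$$\int g\,\mathcal N(1/g)\,dx=\sum_n\int_{\{g\le1/y_n\}}g\,dx\ge c\sum_{n\ge n_0}\frac{\ell(y_n)}{y_n}.$$
The indices with $y_n>n^2$ contribute a finite amount to the divergent series $\sum\ell(n)/y_n$. For the other large indices, $\ell(y_n)\asymp\ell(n)$. Hence $\sum p_n=\infty$. As $p_n$ is nonincreasing, also $\sum2^kp_{2^k}=\infty$.

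For $n=2^k$, condition on the first $n/2$ observations and absorb their contribution into $\psi$ in Lemma 2.3. For large $k$ this gives
$$\Pr\{D_n\ge k_0M^\beta d_n/2\mid X_1,\dots,X_{n/2}\}\ge1-(1+np_n/2)^{-1/2}.$$
The sum of the right side over $k$ diverges. By Lévy's conditional Borel–Cantelli lemma, these events occur infinitely often a.s. Let $M\to\infty$ through the integers. $\square$

For example, suppose that $\lambda_n=O(n^\beta)$ and $p\ge0$. Then $D_n=O((nR(n)^p)^\beta)$ a.s. for some $f\in\mathcal D$ exactly when $p>d$.

REMARK 2.7. Let $h_n^d=n^{-\alpha}$ and $(1-\alpha)/2<\beta<1$. Since
$$|\log f_*(x+y)-\log f_*(x)|\le(e^{|y|}-1)e^{|x|},$$
the density $f_*$ satisfies conditions (D.a)–(D.c) of GKZ. For this density $D_n=O_P(b_n)$, and $b_n=o(n^\beta)$. So the condition $d_n\ge Cn^\beta$ is not necessary, contrary to their Remark 3.2. The argument there uses the bound $\Pr\{f(X)\le u\}\ge cu$, which fails by (2.7). Their theorems on large normings assume $d_n\ge Cn^\beta$ and are not affected.

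REMARK 2.8. If $\beta>1$, no $f\in\mathcal D$ is admissible: (2.3) with $Q=Q'$ would bound all the averages $\bar f(Q)$ away from zero. This removes the regularity assumptions from Remark 3.3 of GKZ.

Continuous densities with zeros are degenerate in a similar way. For large $n$, with positive probability no observation lies within $h_n$ of a given boundary point of $\{f>0\}$. On this event, the supremum in (1.2), taken over $\{f>0\}$, is infinite.

REMARK 2.9. Lemma 2.2 uses the centering at $Ef_n$, but the power of $n$ in (2.2) does not depend on it. For $f\in\mathcal D$, the volumes of the sets $\{2^{-j-1}<f\le2^{-j}\}$, $j\ge2$, have infinite sum, so they exceed $1/(j\log^2j)$ infinitely often. Lemma 2.3 then gives (2.2) for any deterministic centering, including $f$ itself, with $\ell(n)$ replaced by $1/(\log n\,(\log\log n)^2)$.

**3. Normings along subsequences.** The bound (2.2) concerns infinitely many sample sizes. We now find the best bound that holds for all large ones. Write $R_n=R(n)$ and put

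$$w_n=(nR_n^{d-1})^\beta,\qquad a_n=\lambda_n+(nh_nR_n^{d-1})^\beta+G_n(1/w_n).\tag{3.1}$$

THEOREM 3.1. *For every $f\in\mathcal D$ there is $C$ such that*

$$\limsup_{n\to\infty}\Pr\{D_n<\varepsilon a_n\}\le C\varepsilon^{1/(2\beta)},\qquad\varepsilon>0.\tag{3.2}$$

*Conversely, if $d_n>0$ and $d_n/a_n$ is unbounded, then there are $f\in\mathcal D$ and a subsequence along which $D_n/d_n\to0$ in probability.*

PROOF OF (3.2). Let $f$ be admissible, fix $M\ge1$, and let $n$ be large. The first term of $a_n$ is covered by (2.6).

For the second term, let $u=M/(nhR_n^{d-1})$. By (H), $u\to0$ and $R(1/u)\asymp R_n$. Apply Lemma 2.2(b) with $\rho=\tau h/2$. In each pair, $Q$ contains a point of $T_u$, so $Q'\subset A_{u,h}$. Therefore
$$P(A_{u,h})\ge c(R_n/h)^{d-1}h^du=cM/n,$$
and Lemma 2.3 gives

$$\Pr\{D_n<cM^{-\beta}(nhR_n^{d-1})^\beta\}\le CM^{-1/2}.\tag{3.3}$$

For the third term, let $u=M/w_n$ and take $\lceil cR_n^{d-1}\rceil$ of the cubes in Lemma 2.2(c). Their union has probability at most $CR_n^{d-1}u\le1/2$. Divide each into equal subcubes of side between $2h$ and $4h$, and retain those on which the average of $f$ is at most $2u$. At least half are retained, so their number is at least $cR_n^{d-1}h^{-d}$. The averages $v_j$ in Lemma 2.4 satisfy $cu^{1/\beta}\le v_j\le Cu$. Hence
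$$\sum_j\min(nh^dv_j,n^{-\eta/2})\ge c\min(nR_n^{d-1}u^{1/\beta},n^{\eta/2})=cM^{1/\beta}$$
for large $n$. Thus $D_n\ge c\min_jG_n(v_j)$ outside an event of probability $C\exp(-cM^{1/\beta})$.

If $\beta\ge1/2$, then $G_n$ is nonincreasing, and Lemma 1.1(a) gives
$$G_n(v_j)\ge G_n(CM/w_n)\ge cM^{-\beta}G_n(1/w_n).$$
If $\beta<1/2$, then $nh^dv_j\ge n^{-2}$ gives $G_n(v_j)\ge cM^{-\beta}w_n^\beta$, while $G_n(1/w_n)\le C(\lambda_n+w_n^\beta)$ by Lemma 1.1(d). In both cases, together with (2.6) and (3.3), we obtain
$$\limsup_n\Pr\{D_n<cM^{-\beta}a_n\}\le CM^{-1/2}.\qquad\square$$

The converse rests on a construction. For each selected sample size, the density stays flat at a level slightly below $1/w_n$ and then falls by a factor $e$ per bandwidth. The fall is too steep for observations to appear far down it, but its total height is small enough to keep $ES_n/f^\beta$ under control at the earlier sample sizes.

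PROPOSITION 3.2. *Let $\beta<1$, let $\mathbf N_0$ be an infinite set of positive integers, and let $\omega_n\to\infty$ along $\mathbf N_0$, with $\omega_n\le\log n$. There are $f\in\mathcal D$, nonincreasing in $|x|$, and a subsequence of $\mathbf N_0$ along which $D_n=O_P(a_n')$, where*
$$a_n'=\lambda_n+(\omega_nnh_nR_n^{d-1})^\beta+G_n\big(1/(\omega_nw_n)\big).$$

PROOF. We take $f(x)=\gamma e^{-V(|x|)}$ and define a continuous $V$ in stages, starting with $q_0=0$, $V(0)=1$ and $n_0=1$. At stage $k$, choose $n_k\in\mathbf N_0$ and put
$$s_k=\log(\omega_{n_k}w_{n_k}),\qquad s_k'=\log(\omega_{n_k}n_kR_{n_k}^{d-1}).$$
Extend $V$ beyond $q_{k-1}$ in four pieces:

1. Let $V'=V$ until $V$ reaches $s_k$, and call this point $r_k-1$.
2. Keep $V=s_k$ on $[r_k-1,r_k]$.
3. Let $V'=1/h_{n_k}$ until $V$ reaches $s_k'$. Call this the $k$th *steep interval*.
4. Keep $V=s_k'$ up to $q_k=r_k+2$.

We take $n_k>n_{k-1}$ so large that
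$$s_k\ge V(q_{k-1})+1,\qquad s_k'\ge s_k+1,\qquad h_{n_k}s_k'\le1,$$
$$h_{n_k}\le h_{n_{k-1}},\qquad r_k\le3R_{n_k},\qquad\omega_{n_k}^{1-\beta}\ge n_{k-1}.$$
The condition on $r_k$ can be met because $r_k\le q_{k-1}+\log s_k+1$. The steep intervals have length at most $1$, and

$$\beta s_k'-s_k=-(1-\beta)\log\omega_{n_k}\le-\log n_{k-1}.\tag{3.4}$$

The flat pieces have length at most $2$. Between consecutive flat pieces $V$ rises by at least $1$, with slope at least $1$. Hence $V(y+3)\ge V(y)+1$ for all $y$. So $f$ can be normalized, and

$$\Pr\{|X|>y\}\le Cy^{d-1}e^{-V(y)},\qquad y\ge1.\tag{3.5}$$

Fix a large $k$, let $n=n_k$, and drop the subscripts from $h,\omega,w,R,r,s,s'$. The function $V$ is Lipschitz with constant $1/h$ on $[0,q_k]$. Put
$$\sigma=\max\{s+1,\ \log(\omega nhR^{d-1})\}\le s',$$
and let $\rho$ be the point of the $k$th steep interval at which $V(\rho)=\sigma$. Since $G_n(1/(\omega w))\ge c(\omega w)^\beta$ by Lemma 1.1(a), (b), we have $e^{\beta\sigma}\le Ca_n'$. We bound the weighted deviation on three regions.

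*The region $|t|\le r$.* Since $e^{-V(r)}=1/(\omega w)$, Lemma 2.5(b) gives the bound $O_P(a_n')$.

*The region $r<|t|\le\rho$.* If $d\ge2$, then $nh^de^{-\sigma}\le h^{d-1}\le n^{-\eta/2}$. Hence $G_n(e^{-\sigma})\le Ce^{\beta\sigma}$, and Lemma 2.5(b) with radius $\rho$ gives $O_P(a_n')$.

If $d=1$, choose a point $t_Q$ of the region in each cell that meets it. The values $V(|t_Q|)$ lie in $[0,\sigma]$, and each unit interval contains a bounded number of them. By Lemma 2.5(a), the second moment of the weighted supremum over the region is at most
$$Cnh\sum_Qe^{(2\beta-1)V(|t_Q|)}.$$
For $\beta\le1/2$, this is at most $Cnh\log n=C\lambda_n^2$. For $\beta>1/2$, it is at most $Cnhe^{(2\beta-1)\sigma}\le Ce^{2\beta\sigma}$. Again the bound is $O_P(a_n')$.

*The region $|t|>\rho$.* We have $\rho-h\ge r$. Integrating over the rest of the steep interval and using (3.5) beyond it, we get
$$n\Pr\{|X|>\rho-h\}\le CnR^{d-1}(he^{-\sigma}+e^{-s'})\le C/\omega.$$
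So, with probability tending to one, $S_n$ vanishes on the region. For $y=|t|>\rho$,

$$\frac{ES_n(t)}{f^\beta(t)}\le Cnh^de^{\Delta(y)},\qquad\Delta(y)=\beta V(y)-V(y-h).\tag{3.6}$$

If $y\le q_k$, the Lipschitz bound gives $\Delta(y)\le1-(1-\beta)\sigma$. If $y>q_k$ and $[y-h,y]$ meets no later steep interval, then $V'\le V$ on $[y-h,y]$, and so
$$\Delta(y)\le-(1-\beta-h)V(y)\le1-(1-\beta)\sigma.$$
Here we used $h<1-\beta$ and $h\sigma\le1$. In both cases (3.6) is at most $Ce^{\beta\sigma}$, because $nh^d\le e^\sigma$.

Finally, suppose that $[y-h,y]$ meets the $j$th steep interval, with $j>k$. Then it lies in $[r_j-1,q_j]$, where $s_j\le V\le s_j'$. By (3.4), $\Delta(y)\le-\log n$, and (3.6) is bounded by a constant. Thus the third region also contributes $O_P(a_n')$. $\square$

PROOF OF THE CONVERSE IN THEOREM 3.1. Choose $\mathbf N_0$ along which $d_n/a_n\to\infty$. If $\beta=1$, then $G_n(1/w_n)\asymp w_n=b_n$, and Theorem 2.1 shows that $f_*$ has the required property. If $\beta<1$, apply Proposition 3.2 with $\omega_n=\min(\log n,d_n/a_n)$. By Lemma 1.1(a), $a_n'\le\omega_n^\beta a_n=o(d_n)$ along $\mathbf N_0$. $\square$

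We end with power bandwidths.

COROLLARY 3.3. *Let $h_n^d=n^{-\alpha}$, $0<\alpha<1$.*

(a) *The sequence $a_n$ has the order of (1.4), except when $d=1$ and $\beta=1-\alpha\ge1/2$. In that case $a_n\asymp n^{\beta^2}\log n/\log\log n$.*

(b) *There is $f\in\mathcal D$ with $D_n=O_P(\lambda_n)$ if and only if $2\beta\le1-\alpha$.*

(c) *There is $f\in\mathcal D$ with $D_n=O_P(\lambda_n)$ along some subsequence if and only if*
$$2\beta(1-\alpha/d)\le1-\alpha,\qquad2\beta^2\le1-\alpha,\qquad(d,\alpha,\beta)\ne(1,\tfrac12,\tfrac12).$$

PROOF. (a) We always have $G_n(1/w_n)\ge cw_n^\beta$. For $\beta<1/2$ the claim follows from Lemma 1.1(d), so let $\beta\ge1/2$.

If $\beta>1-\alpha$, then $G_n(1/w_n)\asymp w_n^\beta$. If $\beta<1-\alpha$, then $G_n(1/w_n)\asymp\lambda_nw_n^{\beta-1/2}$. This is of order $\lambda_n$ for $\beta=1/2$ and is $o(n^{\beta(1-\alpha)})$ for $\beta>1/2$, so the first two terms of $a_n$ absorb it.

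If $\beta=1-\alpha$ and $d\ge2$, then $G_n(1/w_n)=n^{\beta^2+o(1)}$ is absorbed by the second term. If $\beta=1-\alpha$ and $d=1$, then $G_n(1/w_n)=n^{\beta^2}\phi_n(1)\asymp n^{\beta^2}\log n/\log\log n$, which dominates the other terms.

(b) This follows from Theorem 2.1.

(c) By (3.2) and (a), the three conditions are necessary. Conversely, assume them. The first gives $\beta\le1/2$, with equality only if $d=1$. Apply Proposition 3.2 with $\omega_n=\log\log n$. The second term of $a_n'$ is $o(\lambda_n)$. If $\beta<1/2$, the third term is $O(\lambda_n)$ by Lemma 1.1(d) and the second condition. If $\beta=1/2$, then $d=1$ and $\alpha<1/2$. Hence $nh_n/(\omega_nw_n)\ge\log n$ for large $n$, and the third term is $O(\lambda_n)$ by Lemma 1.1(b). $\square$

Part (b) shows that the range $2\beta\le1-\alpha$, found for the normal density in Example 2.8 of GKZ, cannot be enlarged by any continuous positive density.

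EXAMPLE 3.4. Let $d=1$, $h_n=n^{-\alpha}$, and consider Stute's statistic on the whole line,
$$Y_n=\sqrt{\frac{nh_n}{\log n}}\,\Big\|\frac{f_n-Ef_n}{\sqrt f}\Big\|_\infty.$$
By Corollary 3.3(b), the full sequence is not stochastically bounded for any $f\in\mathcal D$. If $\alpha<1/2$, which includes the usual choice $\alpha=1/5$, it is stochastically bounded along a subsequence for some $f\in\mathcal D$. If $\alpha\ge1/2$, then $a_n/\lambda_n\to\infty$, and (3.2) shows that $Y_n\to\infty$ in probability for every $f\in\mathcal D$.
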